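# The Price of Data Heterogeneity in Nonsmooth Centralized/Decentralized Federated Learning: A Localized Primal-Dual Method and a Matching Lower Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—For smooth losses, primal-dual methods such as Local G-ECL need a number of communication rounds that is almost independent of data heterogeneity. We show that this principle fails for nonsmooth nonconvex losses, and we determine the price of heterogeneity up to constants. Our contributions are (C1) a localized primal-dual method that finds a $(\delta,\varepsilon)$-KKT point of the consensus problem in $O(p^{-1/2}\delta^{-1}\varepsilon^{-2})$ rounds, where $p$ is the mixing parameter, without smoothness, Lipschitz continuity or gradient similarity, and in fewer rounds when heterogeneity is bounded, and (C2) a matching lower bound for randomized algorithms with any finite number of local updates. The optimal number of rounds grows polynomially with heterogeneity until it saturates at the rate in (C1), and no warm start prevents this.**

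***Index Terms*—Data heterogeneity, federated learning, lower bounds, nonsmooth nonconvex optimization, primal-dual optimization.**

## I. Introduction

In federated learning (FL), $n$ workers minimize $f=\frac1n\sum_i f_i$ by alternating local updates with communication. Primal-dual methods work with the constrained form

$$\min_{x_1,\dots,x_n}\ \frac1n\sum_{i=1}^n f_i(x_i)\quad\text{s.t. } x_1=\dots=x_n. \tag{1}$$

Tyou et al. [1] proved that the dual variables of Local G-ECL remove nearly all of the effect of heterogeneous data. After a warm start, only the logarithm of the heterogeneity at the initial point enters their rate.

That theory requires smooth losses, whereas the experiments in [1] train ReLU networks. The best known nonsmooth nonconvex rates [8], [9], [10] assume Lipschitz losses, which already bounds the heterogeneity. This leaves a basic question: *can any method make heterogeneity free when the losses are not smooth?*

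We answer it in the negative. Let $V$ bound the variation of each worker's subgradient over distance $\delta$. Let $\zeta\in[V,\infty]$ bound the disagreement between the workers' subgradients, and let $\Delta$ bound the initial gap. Put

$$\kappa=\frac V\varepsilon,\qquad h=\frac\zeta\varepsilon,\qquad B=\frac{\Delta}{\delta\varepsilon},\qquad N_*=\min\Big\{\kappa,\ \sqrt h+\frac h{\sqrt B}\Big\}. \tag{2}$$

Apart from a logarithmic warm-start term as in [1], the optimal number of rounds for finding a $(\delta,\varepsilon)$-KKT point of (1) is

$$\Theta\big(BN_*/\sqrt p\,\big).$$

**(C1) An optimal localized primal-dual method.** Elastic G-ECL (Section III) attains this rate. Each worker uses $O((V^2+\sigma^2)\Delta/(\delta\varepsilon^3))$ stochastic subgradients in total, which is the order of the single-machine rate [6].

**(C2) Heterogeneity has an unavoidable price.** The lower bound (Section IV-C) allows messages of any size and any finite number of local updates. In its hard instances the heterogeneity at the initial point is only $O(\varepsilon)$.

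**TABLE I.** Communication rounds with exact oracles, omitting warm-start terms. Here $\varepsilon$ bounds a norm, whereas in [1] it bounds a squared norm.

| | Rounds | Losses | Heterogeneity | Criterion |
|---|---|---|---|---|
| Local G-ECL [1] | $L\Delta/(p^2\varepsilon^2)$ | $L$-smooth | arbitrary | gradient norm |
| [9], [10] | $\widetilde O(p^{-1/2}\delta^{-1}\varepsilon^{-3})$ | Lipschitz | bounded | Goldstein |
| Theorem 4 | $V\Delta/(\sqrt p\,\delta\varepsilon^2)$ | variation $V$ | arbitrary | KKT |
| Theorem 4 | $BN_*/\sqrt p$ | variation $V$ | $\le\zeta$ | KKT |
| Theorem 6 (lower bound) | $BN_*/\sqrt p$ | variation $V$ | $\le\zeta$ | KKT |

## II. Related Works

**Symbols and Notation**

- $X=(x_1,\dots,x_n)$: stacked local vectors with mean $\bar x$. We write $x\mathbf 1=(x,\dots,x)$.
- $\langle X,Y\rangle=\frac1n\sum_i\langle x_i,y_i\rangle$, with norm $\|X\|$. Matrices act on the worker index, and $\|X\|_M^2=\langle X,MX\rangle$.
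- $\Pi X=X-\bar x\mathbf 1$: the deviation from consensus.
- $\partial f_i$: the Clarke subdifferential. The oracle selects $g_i(x)\in\partial f_i(x)$.
- $F(X)=\frac1n\sum_if_i(x_i)$ and $g(X)=(g_i(x_i))_i$.
- $\lesssim$ and $O(\cdot)$ hide absolute constants in all statements and proofs below.

### A. Drift Correction for Smooth Losses

SCAFFOLD [2] corrects local gradients with control variates, and Local G-ECL [1] does so with dual variables. In the centralized case the two differ only in where the first local gradient of a round is evaluated [1]. Gradient tracking with local steps also needs no gradient similarity [3]. The optimal network dependence for smooth losses is $p^{-1/2}$, up to logarithms [4].

### B. Nonsmooth Losses

A point is $(\delta,\varepsilon)$-Goldstein stationary if some convex combination of subgradients of $f$, taken within distance $\delta$, has norm at most $\varepsilon$ [5]. One machine finds such a point with $O(\delta^{-1}\varepsilon^{-3})$ oracle calls [6]. This is tight for zero-respecting algorithms even without noise [7].

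Decentralized versions [8], [9], [10] reach $\widetilde O(p^{-1/2}\delta^{-1}\varepsilon^{-3})$ rounds. For *convex* Lipschitz losses, local computation is known to save communication [11], [12].

### C. Remaining Issues in Related Works

**(P1)** The nonsmooth nonconvex rates above do not cover unbounded heterogeneity, which is the case that dual variables are designed for.

**(P2)** To our knowledge, it was not known whether heterogeneity affects the optimal rate for such losses.

## III. Elastic G-ECL and Its Connection to Local G-ECL

### A. Elastic G-ECL for Decentralized FL

We use Chebyshev mixing as in [13]. For the mixing matrix $W$ of Assumption 1, let $w=\sqrt{1-p}$, let $T$ be the Chebyshev polynomial of degree $\lceil p^{-1/2}\rceil$, and set

$$M=I-T(W/w)^2/T(1/w)^2 .$$

If $p=1$, set $M=\Pi$. Since $T(1+a)\ge1+a\deg(T)^2$ for $a\ge0$ and $1/w\ge1+p/2$, we have $T(1/w)\ge3/2$. Hence

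$$\tfrac12\Pi\preceq M\preceq\Pi .$$

Applying $M$ takes at most $2\lceil p^{-1/2}\rceil$ rounds of exchange between neighbors.

**Algorithm 1: Elastic G-ECL.** The inputs are $x_0$, a zero-mean $\Lambda_0$, and $\eta$, $\theta=1/N$, $\beta$, $K$, $R$. Start from $X_0=x_0\mathbf 1$ and $P_0=0$. For $r=0,\dots,R-1$:

1. Set $X_{r,0}=X_r$ and $U_{r,0}=0$.
2. For $k=0,\dots,K-1$, without communication:
   - $X_{r,k+1}=X_{r,k}+(P_r+U_{r,k})/K$.
   - Each worker draws a uniform point on the segment it just traversed. Call these points $Y_{r,k}$, and let $G_{r,k}$ be the stochastic subgradients there.
   - $v_{r,k}=G_{r,k}-\Lambda_r+MX_r/(8\eta)$.
   - $U_{r,k+1}=U_{r,k}-(U_{r,k}+\eta v_{r,k})/K$.
3. Let $\hat G_r$ and $\hat v_r$ be the averages over $k$. Set $X_{r+1}=X_{r,K}$, and communicate to compute $MX_{r+1}$ and

$$P_{r+1}=(1-\theta)(I-M)\big(P_r-\tfrac\eta4\hat v_r\big),\qquad \Lambda_{r+1}=\Lambda_r+\beta M(\hat G_r-\Lambda_r).$$

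Output the model of a uniformly random worker in $X_a$, with $a$ uniform on $\{0,\dots,R-N\}$.

The random evaluation point comes from [5], [6], and the use of momentum without clipping from [17]. Coupling models by a penalty follows [15], and the outer momentum is in the spirit of [16].

### B. Centralized FL and the Connection to Local G-ECL

With a server, $M=\Pi$ and the momentum $P_r$ is common to all workers. For $\beta=1$, the dual variable $\Lambda_{r+1}=\Pi\hat G_r$ is that of Local G-ECL, equivalently the centered control variate of SCAFFOLD.

Two departures from those methods drive our analysis. First, the workers average momenta and never reset their models, because resetting a drift of size $\tau$ can raise a nonsmooth loss by about $V\tau$. Second, the dual step is damped, so that the descent of the primal variables pays for the dual ascent.

## IV. Analysis

### A. Theoretical Assumptions

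*Assumption 1 (Mixing matrix):* $W$ is symmetric, doubly stochastic and supported on the network, and $\|\Pi WX\|^2\le(1-p)\|\Pi X\|^2$.

*Assumption 2 (Bounded local variation):* Each $f_i$ is locally Lipschitz, and $g_i$ is Borel with

$$f_i(y)-f_i(x)=\int_0^1\langle g_i(x+s(y-x)),y-x\rangle\,ds .$$

Moreover, $\|g_i(x)-g_i(y)\|\le V$ whenever $\|x-y\|\le\delta$.

The integral formula holds for $C^1$ functions. It also holds for every Borel selection if $f_i$ is locally Lipschitz and semialgebraic [18]. The variation condition is taken from [14]. The sum of an $L$-smooth and a $G$-Lipschitz function satisfies it with $V=L\delta+2G$, and it places no bound on heterogeneity. Subdividing segments gives

$$\|g(X)-g(Y)\|\le V(1+\|X-Y\|/\delta). \tag{3}$$

*Assumption 3 (Bounded variance):* Stochastic subgradients are conditionally unbiased for $g_i$, with variance at most $\sigma^2$.

*Assumption 4 (Bounded gap):* $f(x_0)-\inf f\le\Delta$.

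*Assumption 5 (Heterogeneity):* $\|\Pi g(x\mathbf 1)\|\le\zeta$ for all $x$. We allow $\zeta=\infty$, and write $\zeta_0=\|\Pi g(X_0)\|$.

*Definition 1:* A point $x$ is a *$(\delta,\varepsilon)$-KKT point* of (1) if some convex combination $G$ of elements of the sets

$$\partial f_1(y_1)\times\dots\times\partial f_n(y_n),\qquad\|Y-x\mathbf 1\|\le\delta,$$

satisfies $\|G-\Lambda\|\le\varepsilon$ for a zero-mean multiplier $\Lambda$. Equivalently, the mean of $G$ has norm at most $\varepsilon$.

This is Goldstein's relaxation of the KKT condition $0\in\frac1n\sum_i\partial f_i(x)$. For $L$-smooth losses it gives $\|\nabla f(x)\|\le\varepsilon+L\delta$. Every Goldstein stationary point of $f$ is a KKT point, but the converse can fail.

### B. Convergence Rate and Communication Complexity

Assume $\zeta\ge V\ge\varepsilon$ and $\Delta\ge\delta\varepsilon$. Let $A$ be a sufficiently large absolute constant, on which the constants hidden by $\lesssim$ do not depend. Choose

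$$N=\lceil AN_*\rceil,\quad \eta=\frac{\delta\theta^2}\varepsilon,\quad K=64+\Big\lceil\frac{A^2\theta(V^2+\sigma^2)}{\varepsilon^2}\Big\rceil,\quad R=N\lceil A^2B\rceil. \tag{4}$$

There are two modes.

- **Tracking mode** ($N_*=\kappa$). Set $\beta=\theta$. Warm-start as in [1] with $\Lambda_0=(I-(I-M)^J)\hat G_{-1}$, where $\hat G_{-1}$ averages $K$ stochastic subgradients at $X_0$ and $J=\lceil\log_2(2+\zeta_0/V)\rceil$.
- **Frozen mode** ($N_*<\kappa$). Set $\beta=0$ and $\Lambda_0=0$.

In Lemmas 1–3 we rescale so that $\delta=\varepsilon=1$, and hence $\eta=\theta^2$. Define

$$\Phi(X,\Lambda)=F(X)-\langle\Lambda,X\rangle+\frac{\|X\|_M^2}{16\eta},\qquad \mathcal U_r=\|U_{r,K}\|^2+\frac1K\sum_{k<K}\|U_{r,k}\|^2,$$

$$\mathcal D^2=\frac1{R\theta^3}\sum_{r<R}\mathbb E\big[\theta\|P_{r+1}\|^2+\|P_{r+1}\|_M^2+\mathcal U_r\big].$$

For a random sequence, write $[\![a]\!]^2=\frac1R\sum_{r<R}\mathbb E\|a_r\|^2$. The goal is to show $\mathcal D\lesssim1/A$. Proofs are in Appendix A.

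*Lemma 1 (Descent):*

$$\frac{\theta\mathcal D^2}{16}\le\frac1R\sum_{r<R}\mathbb E\big[\Phi(X_r,\Lambda_r)-\Phi(X_{r+1},\Lambda_r)\big]+\frac{2\theta}{A^2}.$$

Heterogeneity enters only through the dual errors $E_r=\|\Pi\hat G_r-\Lambda_r\|$ and $e_r=\|\Pi g(X_r)-\Lambda_r\|$.

*Lemma 2 (Drift):* We have $\|\Pi X_r\|\lesssim\sqrt{\mathcal U_r}+\theta^2E_r$. Also, for zero-mean $\Lambda$ and either choice of $X'\in\{X,\bar x\mathbf 1\}$,

$$\Phi(X,\Lambda)\ge\inf f-16\theta^2\big(V+\|\Pi g(X')-\Lambda\|\big)^2 .$$

*Lemma 3 (Dual tracking):* In tracking mode,

$$[\![E]\!]^2+\frac{\mathbb Ee_R^2}{R\theta}\lesssim\frac{1+\mathcal D^2}{A^2\theta^2}.$$

**Theorem 4 (Upper bound).** Suppose Assumptions 1–5 hold, $\zeta\ge V\ge\varepsilon$ and $\Delta\ge\delta\varepsilon$. With probability at least $9/10$, Algorithm 1 with parameters (4) outputs a $(\delta,\varepsilon)$-KKT point. It uses

$$O\Big(\frac{BN_*+\log(2+\zeta_0/V)}{\sqrt p}\Big)$$

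rounds with at most three vectors per message, and $O((V^2+\sigma^2)\Delta/(\delta\varepsilon^3))$ oracle calls per worker.

### C. Lower Bound

A *$(K,R_0)$-algorithm* is any randomized protocol of the following form. In each round, every worker makes at most $K$ adaptive queries for values and subgradients of its own loss, and then sends arbitrary messages to its neighbors. The output may depend on everything the workers have seen. The queries and the output have norm at most $R_0$.

The hard instance consists of blocks. Each block has a visible coordinate $s$ and a hidden coordinate $t$, joined by $\ell$ links that belong alternately to two groups of workers. Away from a distant saturation region, the links depend essentially only on coordinate differences. Moving a whole block therefore decreases the loss at a rate that drift cannot cancel. An algorithm that has not discovered the block can only stretch it, and this creates opposite gradients of norm about $\ell$ in the two groups.

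*Lemma 5 (Hard instances):* Let $\ell\ge2$ be even. Either (a) let $m\ge1$ and $H=\ell\sqrt m$, or (b) let $m$ be a positive multiple of $\ell^2$ and $H=\ell^2$. There are Lipschitz semialgebraic functions $F_0,F_+,F_-$, with $F_0\in C^1$, a partition of their coordinates into groups $0,\dots,m\ell$, and a threshold $\gamma'>0$ with the following properties. Call a coordinate *small* if its absolute value is less than $\gamma'$.

1. Let $j\ge1$. On the set where all coordinates in groups $\ge j$ are small, $F_0$ does not depend on those coordinates. The same holds for $F_+$ if $j$ is even, and for $F_-$ if $j$ is odd.
2. Subgradients of any one of the functions at points within distance $1$ differ by $O(\ell)$. The functions $F_\pm-F_0$ are $O(H)$-Lipschitz, $|F_0+F_++F_-|=O(m)$, and all three gradients at the origin are $O(1)$.
3. If the last group of $x$ is small, there are a vector $u$ with $\|u\|\le2$ and numbers $\alpha_0,\alpha_+,\alpha_-$ with mean at most $-1/4$ such that, for all $y$, all $\bullet\in\{0,+,-\}$ and all $g\in\partial F_\bullet(y)$,
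$$\langle g,u\rangle\le\alpha_\bullet+\tfrac18+O(\|y-x\|).$$

**Theorem 6 (Lower bound).** There are absolute constants $c,C>0$ with the following property. Let $p\in(0,1]$, $C\varepsilon\le V\le\zeta\le\infty$, $\Delta\ge C\delta\varepsilon$, and $K,R_0<\infty$. Then there are a network, a dimension $d$, and a distribution of instances satisfying Assumptions 1–5 with $x_0=0$, $\sigma=0$ and $\zeta_0=O(\varepsilon)$, on which every $(K,R_0)$-algorithm using at most

$$cBN_*/\sqrt p$$

rounds outputs a $(\delta,\varepsilon)$-KKT point with probability at most $1/10$. The dimension grows only logarithmically in $K$.

Both statements are proved in Appendix B.

*Corollary 7 (Price of heterogeneity):* In the range of Theorem 6, and apart from the warm-start term, the optimal dimension-free number of rounds is $\Theta(BN_*/\sqrt p)$. Without a heterogeneity bound it is $\Theta(V\Delta/(\sqrt p\,\delta\varepsilon^2))$. For $\Delta=V\delta$ it is

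$$\Theta\Big(\frac1{\sqrt p}\min\Big\{\frac{\zeta\sqrt V}{\varepsilon^{3/2}},\ \frac{V^2}{\varepsilon^2}\Big\}\Big).$$

### D. Comparison With the Previous Results

*a) Smooth losses:* Take $\delta=\varepsilon/L$ and $V=\varepsilon$. Then $N_*=1$ for every $\zeta$, and Theorem 4 gives $\|\nabla f\|\le2\varepsilon$ in $O(L\Delta/(\sqrt p\,\varepsilon^2))$ rounds after the warm start. Thus the independence of heterogeneity found in [1] is the case $\kappa=1$ of (2). It does not extend to $\kappa\gg1$. Unlike the sample bound of [1], ours has no linear speedup in $n$.

*b) Nonsmooth losses:* Compared with [8], [9], [10], Theorem 4 removes Lipschitz continuity and saves a factor of order $1/\varepsilon$ in rounds. Those works certify the stronger Goldstein criterion, so the rates concern different guarantees. Theorem 6 applies to both criteria.

## V. Conclusion

Without smoothness, dual variables cap the cost of heterogeneity but cannot remove it. We determined this cost for all $\zeta\ge V$ and gave a localized method that attains it. Our results do not settle the range $\zeta<V$, or whether the optimal round count is compatible with a linear speedup in $n$.

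## Appendix A: Proof of the Upper Bound

Here $\delta=\varepsilon=1$, so $V=\kappa$, $\zeta=h$ and $\Delta=B$. All iterates have finite second moments by (3), and every $\Lambda_r$ has mean zero. Since $N_*^2\ge V$, (4) gives

$$\theta^2V\le A^{-2},\qquad \frac{V^2+\sigma^2}K\le\frac1{A^2\theta},\qquad \frac BR\le\frac\theta{A^2}. \tag{5}$$

Let $d_r=\|P_r\|+\sqrt{\mathcal U_r}$. By Minkowski's inequality, any two of the points $X_r$, $Y_{r,k}$, $X_{r+1}$ are within distance $d_r$. Also $[\![d]\!]\le2\theta\mathcal D$.

The noise $\nu_r=\hat G_r-\frac1K\sum_kg(Y_{r,k})$ satisfies $\mathbb E\|\nu_r\|^2\le\sigma^2/K$, and so does $\nu_{-1}=\hat G_{-1}-g(X_0)$.

Summing the recursion for $U$ gives $\eta\hat v_r=-U_{r,K}-\frac1K\sum_{k<K}U_{r,k}$. Hence

$$\eta^2\|\hat v_r\|^2\le2\mathcal U_r. \tag{6}$$

### A. Proof of Lemma 1

We omit $r$ on inner variables. The integral formula and the uniform evaluation points give

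$$\mathbb E\big[\Phi(X_{r+1},\Lambda_r)-\Phi(X_r,\Lambda_r)\big]=\mathbb E\Big[\langle\hat v_r,P_r\rangle+\frac1K\sum_k\langle v_k,U_k\rangle+\frac{\|X_{r+1}-X_r\|_M^2}{16\eta}\Big]. \tag{7}$$

The third term is at most $(\|P_r\|_M^2+\mathcal U_r)/(8\eta)$.

For the first term, put $P'=P_r-\eta\hat v_r/4$. For $\mu\in[0,1]$ we have $(1-\theta)^2(1-\mu)^2(1+\theta+\mu)\le1$. Diagonalizing $M$ therefore gives $\|P'\|^2\ge(1+\theta)\|P_{r+1}\|^2+\|P_{r+1}\|_M^2$. Expanding $\|P'\|^2$ and using (6),

$$\langle\hat v_r,P_r\rangle\le\frac2\eta\big(\|P_r\|^2-(1+\theta)\|P_{r+1}\|^2-\|P_{r+1}\|_M^2\big)+\frac{\mathcal U_r}{4\eta}.$$

For the second term, sum the identity

$$\|U_{k+1}\|^2=\|U_k\|^2-\tfrac2K\|U_k\|^2-\tfrac{2\eta}K\langle v_k,U_k\rangle+\tfrac1{K^2}\|U_k+\eta v_k\|^2$$

over $k$ to obtain

$$\frac1K\sum_k\langle v_k,U_k\rangle\le-\frac{\mathcal U_r}{2\eta}+\frac\eta{K^2}\sum_k\|v_k\|^2 .$$

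Since $v_k-\hat v_r=G_k-\hat G_r$, we have $\frac1K\sum_k\|v_k\|^2\le\|\hat v_r\|^2+\frac1K\sum_k\|G_k-g(X_r)\|^2$. By (3), (5), (6) and $K\ge64$,

$$\mathbb E\frac\eta{K^2}\sum_k\|v_k\|^2\le\mathbb E\Big[\frac{2\mathcal U_r}{K\eta}+\frac\eta K\big(\sigma^2+2V^2+2V^2d_r^2\big)\Big]\le\mathbb E\Big[\frac{\mathcal U_r}{16\eta}+\frac{\theta\|P_r\|^2}{32\eta}\Big]+\frac{2\theta}{A^2}.$$

The total coefficient of $\mathcal U_r/\eta$ in (7) is at most $\frac18+\frac14-\frac12+\frac1{16}=-\frac1{16}$. Summing over $r$ with $P_0=0$ proves the lemma. ∎

### B. Proof of Lemma 2

By the definition of $v$, we have $MX_r=8\eta\big(\Pi\hat v_r-(\Pi\hat G_r-\Lambda_r)\big)$. The first claim follows from $\|\Pi X_r\|\le2\|MX_r\|$ and (6).

For the second, let $t=\|\Pi X\|$. Integrate $g$ from $\bar x\mathbf 1$ to $X$ and compare it with $g(X')$ using (3):

$$\Phi(X,\Lambda)\ge f(\bar x)-\big(\|\Pi g(X')-\Lambda\|+V\big)t-Vt^2+\frac{t^2}{32\eta}.$$

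By (5), $V\le1/(64\eta)$. Minimizing over $t$ gives the claim. ∎

### C. Proof of Lemma 3

Let $q=1-\theta/2$, which bounds the norm of $I-\theta M$ on zero-mean vectors. Unroll the dual recursion and subtract it from the identity

$$\Pi Z=(I-\theta M)^r\Pi Z+\sum_{j<r}\theta M(I-\theta M)^{r-1-j}Z$$

with $Z=g(X_r)$. This gives

$$e_r\le q^r\|\Pi g(X_r)-\Lambda_0\|+\theta\sum_{j<r}q^{r-1-j}\|g(X_r)-\hat G_j\|.$$

By (3), the first norm is at most $e_0+V(1+\sum_{i<r}d_i)$. The $j$-th norm in the sum is at most $V(1+\sum_{i=j}^{r-1}d_i)+\|\nu_j\|$. The warm start ensures $e_0\le2^{-J}\zeta_0+\|\nu_{-1}\|\le V+\|\nu_{-1}\|$. Therefore

$$e_r\le4V+\|\nu_{-1}\|+\sum_{j=0}^{r-1}q^{r-1-j}\big(3Vd_j+\theta\|\nu_j\|\big).$$

Young's convolution inequality gives $[\![e]\!]\lesssim V+\sigma/\sqrt K+V\mathcal D$. Applying Cauchy–Schwarz to the terms in $d_j$ gives

$$\mathbb Ee_R^2\lesssim V^2+\sigma^2/K+V^2R\theta\mathcal D^2 .$$

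Finally, $E_r\le e_r+V(1+d_r)+\|\nu_r\|$. In tracking mode both $V$ and $\sigma/\sqrt K$ are at most $1/(A\theta)$. Since $R\theta\ge1$, the lemma follows. ∎

### D. Proof of Theorem 4

The sum in Lemma 1 equals the expectation of

$$f(x_0)-\Phi(X_R,\Lambda_R)-\sum_{r<R}\langle\Lambda_{r+1}-\Lambda_r,X_{r+1}\rangle. \tag{8}$$

We first show that in both modes

$$\mathcal D\lesssim1/A,\qquad[\![\Pi X]\!]\lesssim1/A. \tag{9}$$

*Frozen mode.* The last sum in (8) vanishes. We have $\theta^2\zeta\le A^{-2}$ and $\theta^2\zeta^2\le B$. By Lemma 2 with $X'=\bar x\mathbf 1$, (8) is at most $B+64\theta^2\zeta^2\lesssim B$. Lemma 1 and (5) then give $\mathcal D\lesssim1/A$.

By (3), $E_r\le\zeta+V(2+\|\Pi X_r\|+d_r)+\|\nu_r\|$. Insert this into the drift bound of Lemma 2 and absorb the term $\theta^2V\|\Pi X_r\|$ using (5). This gives the second part of (9).

*Tracking mode.* Put $Z=\sqrt{1+\mathcal D^2}/A$. Lemmas 2 and 3 give $[\![E]\!]\lesssim Z/\theta$ and $[\![\Pi X]\!]\lesssim\theta(\mathcal D+Z)$. Moreover,

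$$|\langle\Lambda_{r+1}-\Lambda_r,X_{r+1}\rangle|\le\theta E_r\big(\|\Pi X_r\|+\sqrt2\|P_r\|_M+\sqrt{\mathcal U_r}\big).$$

By Cauchy–Schwarz, the expected average of the right side is $\lesssim\theta Z(\mathcal D+Z)$. By Lemma 2 with $X'=X$ and Lemma 3,

$$\tfrac1R\,\mathbb E\big[f(x_0)-\Phi(X_R,\Lambda_R)\big]\lesssim B/R+\theta Z^2 .$$

Lemma 1 now gives $\mathcal D^2\lesssim Z^2+Z\mathcal D$, so $\mathcal D\lesssim Z$. For large $A$ this proves (9).

*The certificate.* Consider the window $a\le r<a+N$. Since $R\ge2N$, any fixed position in this window takes each value with probability at most $2/R$. Taking means over workers in the momentum update gives

$$\tfrac\eta4\operatorname{mean}(\hat G_r)=\operatorname{mean}\big(P_r-P_{r+1}-\tfrac\theta{1-\theta}P_{r+1}\big).$$

Let $G$ be the average of $g(Y_{r,k})$ over the window. Summing the last identity over the window,

$$\|\operatorname{mean}(G)\|\le\frac4\theta\Big(\|P_a\|+\|P_{a+N}\|+2\theta\sum_r\|P_{r+1}\|\Big)+\Big\|\theta\sum_r\nu_r\Big\|.$$

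The expectation of the right side is $\lesssim\mathcal D+\sigma/\sqrt{NK}\lesssim1/A$.

Let $x$ be the output. Every $Y_{r,k}$ in the window satisfies

$$\|Y_{r,k}-x\mathbf 1\|\le\|x-\bar x_a\|+\|\Pi X_a\|+\sum_{j=a}^{a+N-1}d_j .$$

This bound has expectation $\lesssim[\![\Pi X]\!]+\mathcal D\lesssim1/A$. By Markov's inequality, for large $A$ both bounds are at most $1$ with probability $9/10$. On that event $G$ certifies $x$.

The algorithm applies $M$ in at most $R+J$ stages and makes at most $(R+1)K$ oracle calls per worker. The stated counts follow from (4) and $N_*\le\kappa$. ∎

## Appendix B: Proof of the Lower Bound

We borrow the odd-even splitting of a chain from [19], the sign-symmetric gate and the random rotation from [20], cutoffs depending on later coordinates from [21], and the path network from [13].

### A. Proof of Lemma 5(a)

**Scalar functions.** Let $\chi$ be the odd function with $\chi'(v)=\min\{1,(3-|v|)_+/2\}$. Then $\chi(v)=v$ on $[-1,1]$, $|\chi|\le2$, and $|\chi''|\le1/2$ almost everywhere. Put $\varphi(v)=v-\chi(v)$.

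Let $\Psi$ be a nondecreasing, piecewise polynomial $C^1$ function that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Define

$$\Gamma(t,s)=\Psi(t)(\chi(s)+2)+\Psi(-t)(\chi(s)-2).$$

Then $\Gamma=0$ for $|t|\le1/2$, $\partial_t\Gamma\ge0$, and $\partial_s\Gamma=\Psi(|t|)\chi'(s)$.

Write $\tilde v=4\ell\,\chi(v/4\ell)$ and $c_v=\chi'(v/4\ell)$, and put

$$a(s,z)=\varphi(\tilde s-\tilde z).$$

We have $|a|=O(\ell)$, and $\nabla a$ is bounded and Lipschitz with absolute constants. The key property is that

$$(\partial_s+\partial_z)a=\varphi'(\tilde s-\tilde z)(c_s-c_z)\quad\text{is }O(1/\ell)\text{-Lipschitz.} \tag{10}$$

Indeed, $c_v$ is $O(1/\ell)$-Lipschitz. Differentiating the factor $\varphi'$ produces $\varphi''c_s(c_s-c_z)$ or $\varphi''c_z(c_s-c_z)$, up to sign. Each is at most $|\varphi''|\,|c_s^2-c_z^2|$ in absolute value. Since $|(c_v^2)'|\le\tilde v'/(4\ell)$, we have $|c_s^2-c_z^2|\le|\tilde s-\tilde z|/(4\ell)$. Finally, $\varphi''$ vanishes unless $|\tilde s-\tilde z|\le3$.

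**Construction.** Block $b\in\{1,\dots,m\}$ has coordinates $x_b=(s_b,y_{b,1},\dots,y_{b,\ell-1},t_b)$. Set $t_0=1$ and

$$z_{b,0}=s_b,\qquad z_{b,k}=\sqrt\ell\,y_{b,k}\ \ (0<k<\ell),\qquad z_{b,\ell}=t_b .$$

The coordinate underlying $z_{b,k}$ belongs to group $(b-1)\ell+k$. Let $u_b$ be the direction that raises $z_{b,0},\dots,z_{b,\ell}$ at unit rate, so that $\|u_b\|^2\le3$.

Fix $\gamma>0$, sufficiently small in terms of $m$ and $\ell$, and put $\gamma'=\gamma/(2\sqrt\ell)$. Let $[\cdot]$ denote coordinatewise clipping to $[-\gamma,\gamma]$. Define the cutoffs and links

$$\omega_b=1-\Psi\big(\|x_{>b}-[x_{>b}]\|\big),$$

$$L_{b,k}=a(s_b,z_{b,k})-a\big(s_b,\ z_{b,k-1}+\omega_b[z_{b,k}-z_{b,k-1}]\big).$$

Let

$$\phi_\pm=\sum_{b=1}^m\Big(-\Gamma(t_{b-1},s_b)-\varphi(\tilde s_b)+\varphi(\tilde t_b)+2\sum_kL_{b,k}\Big),$$

where $k\in\{1,\dots,\ell\}$ is odd for $\phi_+$ and even for $\phi_-$. Take $F_0=0$ and $F_\pm=\frac32\phi_\pm$.

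**Property 1.** Write $j=(b-1)\ell+k$ with $1\le k\le\ell$, and suppose groups $\ge j$ are small. No cutoff depends on small coordinates, and $\omega_b=1$. All terms of later blocks vanish, and so does $\varphi(\tilde t_b)$.

For $k'>k$ we have $|z_{b,k'}-z_{b,k'-1}|\le\gamma$, so $L_{b,k'}=0$. The only remaining term that involves groups $\ge j$ is $L_{b,k}$. It is absent from $\phi_+$ for even $j$, and from $\phi_-$ for odd $j$.

**Decomposition.** Since $a(s,s)=0$ and $\chi(\tilde v)=\chi(v)$, telescoping gives $\phi_\pm=S\pm Q+D_\pm$, where

$$S=\sum_b\big(-\Gamma(t_{b-1},s_b)+\chi(s_b)-\chi(t_b)-\chi(\tilde s_b-\tilde t_b)\big),$$

$$Q=\sum_{b,k}(-1)^{k+1}\big(a(s_b,z_{b,k})-a(s_b,z_{b,k-1})\big).$$

The remainder $D_\pm$ is twice the sum, over the appropriate $k$, of the terms

$$a(s_b,z_{b,k-1})-a(s_b,z_{b,k-1}+w_{b,k}),\qquad w_{b,k}=\omega_b[z_{b,k}-z_{b,k-1}].$$

*The common part.* We have $|S|=O(m)$ and $\|\nabla S\|=O(\sqrt m)$, and $\nabla S$ is $O(1)$-Lipschitz.

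Suppose $|t_m|\le1$, and let $b\ge1$ be the first index with $|t_b|\le1$. Along $u_b$, the derivatives of $-\Gamma(t_{b-1},s_b)$ and $\chi(s_b)$ cancel. The derivative of $\chi(\tilde s_b-\tilde t_b)$ is zero, because $\chi'(\tilde s_b-\tilde t_b)\ne0$ forces $c_{s_b}=c_{t_b}=1$. The next gate contributes a nonpositive amount. Hence

$$\partial_{u_b}S\le-\chi'(t_b)=-1. \tag{11}$$

*The heterogeneous part.* A displacement of length $\rho$ within block $b$ changes the variables so that

$$\sum_k\big(|\mathrm ds_b|+|\mathrm dz_{b,k}|\big)\lesssim\ell\rho,\qquad\sum_k\big(|\mathrm ds_b|^2+|\mathrm dz_{b,k}|^2\big)\lesssim\ell\rho^2 .$$

Since $Q$ is separable over blocks, it follows that $|Q|=O(m\ell^2)$, that $\|\nabla Q\|=O(\ell\sqrt m)$, and that $\nabla Q$ is $O(\ell)$-Lipschitz. By (10), each $\partial_{u_b}Q$ is $O(1)$-Lipschitz. It is also $O(\ell)$ in absolute value.

*The nonsmooth part.* We have $|D_\pm|\le m\ell\gamma$. Almost everywhere, $\nabla D_\pm$ equals a vector of norm $O(\gamma m\ell^{3/2})$ plus

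$$-2\sum_{b,k}\omega_b\,\partial_za(s_b,z_{b,k-1}+w_{b,k})\,\nabla[z_{b,k}-z_{b,k-1}].$$

This sum is orthogonal to every $u_b$, and its terms have disjoint supports. The factor $\partial_za$ is at most $\min\{1,|s_b|+|z_{b,k-1}|\}$ in absolute value. So the squared norm of the sum is

$$\lesssim\ell^2\sum_b\omega_b^2\min\{1,\|x_b\|^2\}\le5\ell^2,$$

because the first $b$ with $\omega_b>0$ has $\|x_{>b}\|\le2$.

Thus, for small $\gamma$, we have $|D_\pm|\le1$, $\|\nabla D_\pm\|=O(\ell)$ and $|\partial_{u_b}D_\pm|\le1/12$. The gradient bounds pass to all Clarke subgradients.

**Properties 2 and 3.** Near the origin, $\phi_\pm=-s_1-2$. Together with the bounds above, this gives Property 2.

For Property 3, take $u=u_b$ from (11), $\alpha_0=0$, and $\alpha_\pm=\frac32\partial_u(S\pm Q)(x)$. Their mean is $\partial_uS(x)\le-1$. The required inequality holds because $\partial_uS$ and $\partial_uQ$ are $O(1)$-Lipschitz and $\frac32\cdot\frac1{12}=\frac18$. ∎

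### B. Proof of Lemma 5(b)

We join copies of construction (a) so that at most one is active at any point.

**Construction.** Take $m/\ell^2$ copies $x^1,x^2,\dots$, each with $\ell^2$ blocks. Let $t^c$ be the last coordinate of copy $c$. Add a scalar $T_c$ for each copy. Order the groups copy by copy, merging $T_c$ and group $0$ of copy $c+1$ into the last group of copy $c$.

Let $\rho=C_0\ell^2$ for a large absolute constant $C_0$, set $T_0=\rho$, and define

$$\Omega_c=\Psi(|T_{c-1}|/\rho)\Big(1-\Psi\Big(\sum_{c'\ge c}(4|T_{c'}|/\rho-1)_+^2\Big)\Big).$$

If $\Omega_c\ne0$, then $c-1$ is the last index with $|T_{c-1}|>\rho/2$. So at most one $\Omega_c$ is nonzero at any point. Moreover, $\nabla\Omega_c$ is $O(1/\rho)$, is $O(1/\rho^2)$-Lipschitz, and vanishes wherever $\Omega_c$ does. Define

$$F_0=\sum_c\big(\Omega_c\chi(T_c)-\rho\,\Gamma(T_{c-1}/\rho,T_c/\rho)\big),$$

$$F_\pm=F_0+\tfrac32\sum_c\Omega_c\big(\phi_\pm(x^c)-\Gamma(t^c,T_c)\big).$$

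**Property 1.** Let group $j$ be a group of positive index in copy $c$, and suppose groups $\ge j$ are small. Then $t^c$ and all $T_{c'}$ with $c'\ge c$ are small. No $\Omega$ depends on them, later terms vanish, and $\Gamma(t^c,T_c)=0$.

In the $c$-th term of $F_0$, the two occurrences of $\Psi(|T_{c-1}|/\rho)T_c$ cancel. What remains is covered by part (a).

**Property 2.** Write $F_\pm=F_0+\frac32(S'\pm Q'+D'_\pm)$, where

$$S'=\sum_c\Omega_c\big(S(x^c)-\Gamma(t^c,T_c)\big),\quad Q'=\sum_c\Omega_cQ(x^c),\quad D'_\pm=\sum_c\Omega_cD_\pm(x^c).$$

At any two points at most two of the $\Omega_c$ are nonzero, so these sums can be estimated one term at a time. Each copy has $|S|=O(\rho)$, $|Q|=O(\rho^2)$ and $\|\nabla Q\|=O(\rho)$. The product rule gives the following.

- $\nabla F_0$ and $\nabla S'$ are $O(1)$-Lipschitz, and $\|\nabla S'\|=O(\ell)$.
- $\|\nabla Q'\|=O(\ell^2)$, and $\nabla Q'$ is $O(\ell)$-Lipschitz.
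- $\|\nabla D'_\pm\|=O(\ell)$.
- If $u$ is a direction $u_b$ of some copy, or the unit vector of some $T_c$, then $\partial_uQ'$ is $O(1)$-Lipschitz and, for small $\gamma$, $|\partial_uD'_\pm|\le1/12$.

Also $|F_0|+|S'|+|D'_\pm|=O(m)$. Near the origin, $F_0$ is constant and $F_\pm$ is affine with slope $3/2$. Property 2 follows.

**Property 3.** As in (a), it suffices to find a direction $u$ of one of the two types above with $\partial_u(F_0+S')(x)\le-1/4$.

Let $c\ge1$ be the first index with $|T_c|\le\rho$. It exists because the last group is small. Then

$$\partial_{T_c}(F_0+S')\le-1+\Omega_c\big(1-\Psi(|t^c|)\big)+O(\ell^2/\rho).$$

If $\Omega_c\le1/2$ or $|t^c|\ge1$, this is at most $-1/4$ for large $C_0$. Otherwise (11) applies to copy $c$, and gives $\partial_{u_b}(F_0+S')\le-\Omega_c<-1/2$. ∎

### C. Proof of Theorem 6

**Network.** If $p\le1/9$, take a path with $n=3\lfloor1/(3\sqrt p)\rfloor$ workers and $W=I-\mathcal L/4$, where $\mathcal L$ is its Laplacian. The eigenvalues of $W$ are $\cos^2(\pi k/2n)$ for $0\le k<n$. Since $\sin^2(\pi/2n)\ge n^{-2}\ge p$, Assumption 1 holds. If $p>1/9$, take three fully connected workers with uniform weights.

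Give $F_+$ to the first third of the workers, $F_0$ to the middle third, and $F_-$ to the last third. The two outer thirds are at distance $n_0\ge1/(3\sqrt p)$.

**No early KKT points.** Suppose the last group of $x$ is small. Average Property 3 over the workers. For a small absolute constant $\delta_0\le1$, every tuple of subgradients at a $Y$ with $\|Y-x\mathbf 1\|\le\delta_0$ has a mean whose inner product with $u$ is at most $-1/16$. Convex combinations inherit this bound, so their means have norm at least $1/32$.

Replace each $F_\bullet$ by

$$x\mapsto64\,\varepsilon\,(\delta/\delta_0)\,F_\bullet(\delta_0\,\mathsf O^\top x/\delta),$$

where $\mathsf O$ has $d$ rows and uniformly random orthonormal columns. A point whose rescaled last group is small is then not a $(\delta,\varepsilon)$-KKT point.

Let $g_i$ be the Clarke subgradient of minimum norm. The integral formula holds by semialgebraicity. By Property 2, the local variation is $O(\ell\varepsilon)$, the heterogeneity is $O(H\varepsilon)$, the gap is $O(m\delta\varepsilon)$, and $\zeta_0=O(\varepsilon)$.

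**Parameters.** Let $c_1\le1/4$ be a small absolute constant, and let $\ell$ be the largest even integer not exceeding $c_1N_*$. Since $N_*\ge\sqrt\kappa$, we have $\ell\ge2$ for large $C$.

- If $h\ge B$, use (a) with $m=\lfloor c_1B\rfloor$. Here $N_*\le2h/\sqrt B$, so $H\le2c_1h$.
- If $h<B$, then $N_*\le2\sqrt h$, so $\ell^2\le c_1h<c_1B$. Use (b), with $m$ the largest multiple of $\ell^2$ not exceeding $c_1B$.

In both cases Assumptions 2–5 hold for small $c_1$, and $m\ell\gtrsim BN_*$.

**Information flow.** Say that holders of $F_+$ own the odd groups, and holders of $F_-$ own the positive even groups. Define deterministic indices $j(i,r)$ as follows. Set $j(i,0)=0$. To obtain $j(i,r)$, take the maximum of $j(\cdot,r-1)$ over worker $i$ and its neighbors, and add one if $i$ owns the next group.

Each new index must cross between the outer thirds before the next one can appear. Hence all indices stay below $m\ell$ for $(m\ell-1)n_0$ rounds.

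Consider a truncated run of this length. In round $r$, worker $i$ is answered from its loss with all groups beyond $j(i,r)$ set to zero. By induction, its queries in that round depend only on the algorithm's randomness and on the columns of $\mathsf O$ in groups up to $j(i,r)$. Likewise, the output depends only on the randomness and the columns before the last group.

Conditionally on this information, each later column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$, where $d_0$ is the number of columns. By concentration on the sphere, the corresponding coordinate of a given query, or of the output, fails to be small with probability at most

$$2\exp\Big(-\frac{(d-d_0)(\gamma'\delta/\delta_0)^2}{2R_0^2}\Big).$$

Choose $d$ large enough that a union bound over all queries, the output and all columns gives failure probability at most $1/10$. This requires only logarithmic growth in $K$.

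On the remaining event, Property 1 shows that the true and truncated losses agree near every query, since worker $i$ does not own group $j(i,r)+1$. The two runs therefore coincide. The last group of the output is small, so the output is not a KKT point. Since $(m\ell-1)n_0\gtrsim BN_*/\sqrt p$, the theorem follows. ∎
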